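# The Five Languages of a 3-valued Lambek Grammar are Related Only by Inclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorial lexicon can be read in five calculi: the non-associative and associative Lambek calculi, each with or without empty antecedents, and the pregroup calculus. In the limit point of Béchet and Foret the five readings give the same language. We ask which quintuples of languages a single lexicon can generate.

We show that any five context-free languages that respect the inclusions between the calculi are generated by one lexicon with at most three types per word. Two types are not enough, even when the five languages are equal and regular.

The construction also shows that every context-free language without the empty word has a rigid pregroup grammar with a complex target type. This extends to pregroups the theorems of Safiullin and Kuznetsov on unique type assignment.

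## 1 Introduction

The calculi of Lambek (1958; 1961; 1999) form a hierarchy, from the non-associative calculus $NL$ up to pregroups. They can all be applied to the same lexicon, and a stronger calculus accepts more sentences. Béchet and Foret (2003) built rigid lexicons for the languages $\{a^kbc\mid k\le n\}$ and $a^*bc$ on which all the calculi agree. One limit point thus shows that the whole hierarchy is unlearnable in the sense of Gold (1967).

Agreement is also known for product-free types of order at most 1 (Buszkowski, 2001). Such lexicons generate every context-free language without the empty word, but only if the number of types per word is unbounded (Kanazawa, 1998).

The generative power of grammars with at most $k$ types per word has been studied one calculus at a time. Without product, the non-associative calculi give strict hierarchies in $k$ (Béchet and Foret, 2005). In the associative calculus, one type per word and a complex target type suffice (Safiullin, 2007; see Kuznetsov, 2017, for a full proof). The same holds when empty antecedents are allowed (Kuznetsov, 2021). Rigid classical grammars generate a homomorphic encoding of each context-free language (Vishnikin and Okhotin, 2025). We know of no corresponding theorem for pregroups, or for one lexicon read in several calculi.

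This paper considers the following question: *how are the five languages of a $k$-valued lexicon related?* For $k\ge3$, we prove that nothing relates them except the obvious inclusions. In particular, the agreement obtained by Béchet and Foret can be achieved for every context-free language, and so can any compatible disagreement. The main tool replaces two types of a word by a single one. The new type yields both old ones already in $NL$, and adds no sentence even in pregroups.

Section 2 fixes notation and recalls linkings and conjoinability. Section 3 gives an overview, the construction, the main results and their proofs. Section 4 draws some consequences. The appendices contain a routine lemma and the lower bound.

## 2 Background

### 2.1 Categorial Grammars

**The five calculi.** Types are built with $/$, $\backslash$ and $\bullet$ from an infinite set of primitive types containing $S$. We use the usual sequent calculi $NL$ and $L$, as presented in (Béchet and Foret, 2003). Antecedents are binary trees of types in $NL$, and non-empty sequences in $L$. The variants $NL_\emptyset$ and $L_\emptyset$ allow the empty antecedent, which is a unit for pairing.

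In the simple free pregroup, a type is a word of terms $p^{(i)}$, with $p$ primitive and $i\in\mathbb Z$. We write $p^{ll},p^l,p,p^r,p^{rr}$ for $i=-2,\dots,2$. The adjoints $X^l$ and $X^r$ reverse $X$ and add $-1$, respectively $+1$, to each exponent. Lambek types are translated by

$$[p]=p,\quad [A/B]=[A][B]^l,\quad [B\backslash A]=[B]^r[A],\quad [A\bullet B]=[A][B].$$

The fifth calculus $PG$ is defined by: $\Gamma\vdash_{PG}A$ iff $[\Gamma]\le[A]$. We omit the square brackets in pregroup words and inequalities.

The calculi are partially ordered by strength:

$$NL\prec NL_\emptyset\prec L_\emptyset,\qquad NL\prec L\prec L_\emptyset,\qquad L_\emptyset\prec PG.$$

**Notes.** All five calculi are closed under cut. The connectives are monotone, except that divisions are antitone in their denominators. In the four sequent calculi, every derivable sequent has a *normal* derivation, that is, a cut-free one whose axioms are primitive. An occurrence of a subtype is *outer* if it lies in no denominator. Outer subtypes of an antecedent stay on the left of $\vdash$ throughout a normal derivation.

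**Languages.** A grammar $G$ assigns finitely many types to each letter of an alphabet $\Sigma$. It is *$k$-valued* if no letter has more than $k$ types, and *rigid* if it is 1-valued. The language $\mathcal L_C(G,T)$ consists of the words of $\Sigma^+$ that derive the *target* $T$ in the calculus $C$, for some choice of types and, where relevant, of brackets. We put $\mathcal L_C(G)=\mathcal L_C(G,S)$. All languages in this paper are without the empty word.

A family $(K_C)$ of languages indexed by calculi is *compatible* if each $K_C$ is context-free and $K_D\subseteq K_C$ whenever $D\preceq C$. The family $(\mathcal L_C(G))$ is always compatible. Context-freeness is due to Kandulski (1988) for $NL$, Bulińska (2009) for $NL_\emptyset$, Pentus (1993; 1999) for $L$ and $L_\emptyset$, and Buszkowski (2001) for $PG$.

### 2.2 Linkings

A *linking* of a pregroup word partitions its positions into non-crossing pairs, called *links*. Each link joins a term $p^{(i)}$ to a term $p^{(i+1)}$ on its right. We have $X\le Y$ iff $Y^lX\le1$, and a word is $\le1$ iff it has a linking (Lambek, 1999).

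Two facts are used throughout:

- A position lying under a link is linked to a position under the same link.
- Deleting a union of links leaves a linking. In particular, we may erase all occurrences of a primitive type.

The *count* $\#X$ is the sum of $(-1)^i$ over the terms $S^{(i)}$ of $X$. If $X\le Y$ then $\#X=\#Y$.

The axioms of a normal derivation pair the occurrences of primitive types in its conclusion. The following properties of these *axiom links* are standard, and are checked in Appendix A.

**Lemma 1.** *Take a normal derivation of $\Gamma\vdash A$ in one of the four sequent calculi.*

1. *Its axiom links form a linking of $A^l\Gamma$.*
2. *The graph whose vertices are the formulas of the sequent and whose edges are the axiom links is connected.*
3. *In $NL$, if each formula of the sequent has at most $b$ occurrences of primitive types, then at most $b$ links leave any given subtree of $\Gamma$.*

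### 2.3 Conjoinable Types

Fix a *base calculus* $C_0\in\{NL,NL_\emptyset,L\}$. Let $\sim$ be the equivalence on types generated by $\vdash_{C_0}$. By monotonicity it is a congruence. The first part of the next lemma is the diamond property of Lambek (1958) and Pentus (1994). For its non-associative form, see Foret (2003) and Moortgat and Pentus (2007).

**Lemma 2.**

1. *If $A\sim B$, there is a type $m$ with $m\vdash_{C_0}A$ and $m\vdash_{C_0}B$.*
2. *Let $e=p/p$. If $C_0\neq NL$, then $X/e\sim X$ for every type $X$.*

*Proof.* (1) Suppose $X\vdash Z$ and $Y\vdash Z$, and put $I=Z/Z$. The type $(X/(I\backslash Z))\bullet(I\backslash Y)$ derives $X$, since $I\backslash Y\vdash I\backslash Z$. It also derives $Y$, since $Z\vdash I\backslash Z$ gives $X/(I\backslash Z)\vdash I$. So two types with a common upper bound have a common lower bound. It follows that having a common lower bound is a transitive relation, and hence contains $\sim$.

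(2) In $NL_\emptyset$ we have $\vdash e$, so $X/e\vdash X$. In $L$, put $X'=(X\bullet p)/p$. Then $X\vdash X'\vdash(X\bullet p)/(e\bullet p)\vdash X'/e$, so $X\sim X'/e\sim X/e$. ∎

## 3 Construction of the Grammars

### 3.1 Method overview and remarks

**Form of the construction.** We first build a grammar $G_0$ with one type for each context-free rule, and then merge its types.

- Nonterminals are coded by raising and lowering a fixed type, so the types of $G_0$ fall into at most three classes for $\sim$. The raised types, and the use of alternating primitives to control pregroup reductions, come from (Béchet and Foret, 2003).
- The start symbol of each language carries *tests*, which succeed only in sufficiently strong calculi.
- Two equivalent types of a letter are replaced by a type that behaves like their conjunction. Imitating a choice by a conjoining type, protected by fresh primitives, is Safiullin's idea. It also appears in (Vishnikin and Okhotin, 2025). Our type and its analysis are different.

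**The difficulty in pregroups.** A conjunction cannot always be imitated. Suppose $M\le qq^l$ and $M\not\le1$. Then $M=X_1qX_2q^lX_3$ with all $X_i\le1$, and therefore $MM\le M$. So whatever else $M$ stands for, $MM$ can play that role too. We isolate a condition, *non-absorption*, under which merging is exact, and we secure it by removing right recursion.

### 3.2 Definitions and Main Results

Call a context-free grammar *ranked* if:

- its rules have the form $P\to a\gamma$, where $a$ is a letter and $\gamma$ is a word of at most two nonterminals;
- its start symbol occurs in no right-hand side;
- its nonterminals have integer ranks such that, in each rule, the last symbol of $\gamma$ (if any) has smaller rank than $P$.

Every context-free language has a ranked grammar (Lemma 3 below).

Fix the base calculus $C_0$ and a compatible family $(K_D)_{D\succeq C_0}$. Choose ranked grammars for the $K_D$, with disjoint sets of nonterminals and start symbols $S_D$. All primitive types named below are distinct.

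**Definition 1 (tests).** For $i=1,2,3$ take primitives $q_i,r_i,s_i$, and put $F_i(A)=A\bullet(A\backslash r_i)$. Let

$$\begin{array}{ll}
U_1=(r_1/r_1)\backslash r_1, & V_1=r_1,\\
U_2=F_2((s_2\bullet s_2)\bullet s_2), & V_2=F_2(s_2\bullet(s_2\bullet s_2)),\\
U_3=F_3((s_3\bullet s_3)/s_3), & V_3=F_3(s_3\bullet(s_3/s_3)).
\end{array}$$

Put $Y_i=V_i/(q_i\backslash U_i)$ and $\theta_i(Z)=(Z/Y_i)\bullet q_i$. Finally, let

$$T_{NL}=S,\quad T_{NL_\emptyset}=\theta_1(S),\quad T_L=\theta_2(S),\quad T_{L_\emptyset}=\theta_2(\theta_1(S)),\quad T_{PG}=\theta_3(S).$$

**Definition 2 (the grammar $G_0$).** Let $u=S$ if $C_0=NL$, and $u=p/p$ otherwise. Write $\uparrow_xA=x/(A\backslash x)$ and $\downarrow_xA=x\bullet(x\backslash A)$.

For the start symbols, put $H_{S_D}=T_D$. Regard every other nonterminal $P$ as a primitive type and, with three fixed primitives $x,v,t$, put

$$H_P=\ \uparrow_P\uparrow_x\downarrow_v\downarrow_t u .$$

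For each rule $P\to a$, $P\to aQ$ or $P\to aQR$, the grammar $G_0$ assigns to $a$ the type

$$H_P,\qquad H_P/H_Q\qquad\text{or}\qquad(H_P/H_R)/H_Q$$

respectively. It is a *root type* if $P$ is a start symbol.

**Definition 3 (merges and the grammar $G$).** Let $A\sim B$, let $m$ be given by Lemma 2, and let $y,z$ be new primitives. Put

$$A'=y\bullet(y\backslash A),\qquad B'=(B/z)\bullet z,\qquad N=y\backslash((m/z)\bullet z).$$

The *merge* of $A$ and $B$ is

$$M=(A'/(y\backslash B'))\bullet((A'/N)\backslash B').$$

Start from $G_0$. As long as some letter has two distinct equivalent types, replace them, for that letter, by their merge, with new $y,z$ each time. The final grammar is $G$.

**Main Properties**

**Proposition 1 (the five languages).** *For a family $(K_C)$ indexed by the five calculi, the following are equivalent:*

- *the family is compatible;*
- *there is a 3-valued grammar $G$ with $\mathcal L_C(G)=K_C$ for all five $C$.*

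**Proposition 2 (rigid grammars).** *Let $C_0$ be $NL_\emptyset$ or $L$, and let $(K_C)_{C\succeq C_0}$ be compatible.*

1. *There is a 2-valued grammar $G$ with $\mathcal L_C(G)=K_C$ for all $C\succeq C_0$.*
2. *There are a rigid grammar $G'$ and a type $T$ with $\mathcal L_C(G',T)=K_C$ for all $C\succeq C_0$.*

*In particular, every context-free language is generated by a rigid grammar over the simple free pregroup, with a suitable target.*

Both constructions are effective. The bound 2 in Proposition 2(1) is optimal, since counting shows that no rigid grammar with target $S$ generates both $a$ and $aa$. The bound 3 is optimal as well, by the next result, which is proved in Appendix B.

**Proposition 3 (three types are needed).** *Let $K=\{a^n\mid n\text{ odd}\}\cup\{aa\}$. No 2-valued grammar $G$ satisfies $\mathcal L_{NL}(G)=\mathcal L_{PG}(G)=K$.*

### 3.3 Details of proof for $G_0$

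**Lemma 3.** *Every context-free language has a ranked grammar.*

*Proof.* By the double Greibach normal form (Rosenkrantz, 1967; Engelfriet, 1992), the language has a grammar whose rules are of the form $X\to a$ or $X\to a\alpha b$, with $a,b$ letters.

For a rule $\pi:X\to a\alpha b$ with $\alpha$ non-empty, create a nonterminal $I_\pi$ and put $\bar\pi=aI_\pi b$. For any other rule, let $\bar\pi$ be its right-hand side. The rules of $I_\pi$ are obtained from $\alpha$ by replacing each nonterminal $Y$, in all possible ways, by $\bar\rho$ for a rule $\rho$ of $Y$. A new start symbol rewrites to each $\bar\rho$ with $\rho$ a rule of the old start symbol.

This grammar generates the same language. Its rules have the form $P\to a_0\beta_1a_1\cdots\beta_ka_k$, where each $\beta_j$ is empty or a single nonterminal. If $k\ge1$, split the rule, using new nonterminals, into

$$P\to a_0\beta_1J_1,\qquad J_j\to a_j\beta_{j+1}J_{j+1}\ \ (1\le j<k),\qquad J_k\to a_k.$$

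Give $J_j$ the rank $-j$, and all other nonterminals the rank 0. ∎

**Lemma 4 (tests).** *We have $T_D\sim S$. Moreover, $D\preceq C$ iff $q_i\vdash_CY_i$ for every test $\theta_i$ occurring in $T_D$. In particular $T_C\vdash_CS$.*

*Proof.* Already in $NL$ we have $U_i\sim r_i\sim V_i$. Hence $Y_i\sim r_i/(q_i\backslash r_i)\sim q_i$, and $\theta_i(Z)\sim Z$.

The sequent $U_i\vdash V_i$ implies $q_i\vdash Y_i$. It holds in $NL_\emptyset$ for $i=1$, because $\vdash r_1/r_1$. It holds in $L$ for $i=2$, by associativity. It holds in $PG$ for $i=3$, because $[U_3]=[V_3]$.

It remains to refute $q_1\vdash_LY_1$, $q_2\vdash_{NL_\emptyset}Y_2$ and $q_3\vdash_{L_\emptyset}Y_3$. We use the usual powerset models.

- In the free semigroup $a^+$, put $q_1=r_1=\{a\}$. Then $r_1/r_1=\emptyset$, so $q_1\backslash U_1=a^+$ and $Y_1=\emptyset$.
- In the free groupoid with unit on $a$, put $q_2=\{1\}$, $s_2=\{a\}$ and $r_2=\{(aa)a\}$. Then $U_2=r_2$ and $V_2=\emptyset$, so $Y_2=\emptyset$.
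- In the monoid $\{1\}$, put $q_3=r_3=\{1\}$ and $s_3=\emptyset$. Then $U_3=\{1\}$ and $V_3=\emptyset$, so $Y_3=\emptyset$.

In each case $q_i$ is non-empty. ∎

**Translation in free pregroups.** If $P$ is not a start symbol, then $[H_P]=d_P[u]$, where

$$d_P=P\,P^l\;x\,x^l\;v\,v^r\;t\,t^r,\qquad d_P^{\,l}=t\,t^l\;v\,v^l\;x^{ll}x^l\;P^{ll}P^l.$$

We call $d_P^{\,l}$ an *opening block* and $d_P$ a *closing block*, both of sort $P$.

**Lemma 5 (blocks).** *A concatenation of blocks that has a linking is well bracketed, with matching blocks of the same sort.*

*Proof.* The exponents of $x$ and of the nonterminals are at most 0, so their terms of exponent 0 are linked leftwards. The exponents of $v$ and $t$ are at least $-1$, so $v^l$ and $t^l$ are linked rightwards.

The first term $P$ of a closing block is linked to some $P^l$. If this $P^l$ were in a closing block, the $x$ just after it would have no partner under the link. So it ends an opening block of sort $P$. This gives a non-crossing injection from closing blocks to earlier opening blocks of the same sort.

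The term $v^l$ of an opening block is linked to some $v$. If this $v$ were in an opening block, the $t^l$ just before it would have no partner under the link. So opening blocks also inject into closing blocks, and the first injection is a bijection. ∎

The *skeleton* $X^\circ$ of a word $X$ is obtained by erasing all primitives except $x,v,t$ and the nonterminals. Let $d_{S_D}$ be empty, and extend $d$ and $H$ to words $\gamma$ by concatenation. The type of a rule $P\to a\gamma$ translates to $H_PH_\gamma^l$, and its skeleton is $d_Pd_\gamma^{\,l}$.

Read a well-bracketed skeleton from left to right, keeping the sorts of the open brackets on a stack. A non-root type pops $P$ and pushes $\gamma$, with its first symbol on top. A root type only pushes $\gamma$.

We have $\#T_D=1$, and $\#H_P=\#u$ for every other nonterminal. Hence, for a sequence $\Gamma$ of types of $G_0$:

> (∗) If $\Gamma^\circ$ has as many opening as closing blocks, then $\#\Gamma$ is the number of root types in $\Gamma$.

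**Lemma 6.** *Let $\Gamma$ be assigned by $G_0$ to a word $w$, and suppose $\Gamma\le S$. Then the first type of $\Gamma$ is its only root type. If this type comes from a rule of $S_D$, then $w\in K_D$.*

*Proof.* By Lemma 5, $\Gamma^\circ$ is well bracketed. By (∗) there is exactly one root type. It comes first, because $\Gamma^\circ$ cannot begin with a closing block. The successive stacks then describe a leftmost derivation of $w$ from $S_D$. ∎

Call a set $\mathcal T$ of types *non-absorbing* if there are no $A\in\mathcal T$ and non-empty sequence $\Gamma$ over $\mathcal T$ with $A\Gamma\le A$ or $\Gamma A\le A$.

**Lemma 7.** *The set of types of $G_0$ is non-absorbing.*

*Proof.* Let $A$ come from a rule $P\to a\gamma$. The two inequalities imply $H_P^lA\Gamma H_\gamma\le1$ and $H_P^l\Gamma AH_\gamma\le1$ respectively. So, by Lemma 5, one of the words

$$d_P^{\,l}\,d_P\,d_\gamma^{\,l}\;\Gamma^\circ\;d_\gamma,\qquad d_P^{\,l}\;\Gamma^\circ\;d_P\,d_\gamma^{\,l}\,d_\gamma$$

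is well bracketed. In either case, reading $\Gamma^\circ$ leads from some stack back to the same stack. Also $\#\Gamma=0$, so by (∗) $\Gamma$ contains no root type. Each of its types therefore begins with a pop.

Consider the lowest stack cell popped while $\Gamma^\circ$ is read. Every type that pops it must refill it. Otherwise the next type would have to pop below it, or the final stack would be too short. Each refill puts in this cell the last nonterminal of a rule, whose rank is smaller than that of the symbol popped. So the cell cannot return to its initial content, a contradiction. ∎

### 3.4 Details of proof for merges

**Lemma 8.** *The merge $M$ of $A$ and $B$ satisfies $M\vdash_{C_0}A$ and $M\vdash_{C_0}B$.*

*Proof.* We have $y\bullet N\vdash A'$ and $y\bullet N\vdash B'$, that is, $y\vdash A'/N$ and $N\vdash y\backslash B'$. The first gives $(A'/N)\backslash B'\vdash y\backslash B'$, so $M\vdash A'\vdash A$. The second gives $A'/(y\backslash B')\vdash A'/N$, so $M\vdash B'\vdash B$. ∎

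The translation of $M$ is $A'\,B'^{\,l}\,y\,N\,A'^{\,r}B'$. We write it out, numbering the three occurrences of $y^r$ and the three of $z^l$:

$$[M]=y\,y^r_1\ \underline A\ z^l_1\,\boldsymbol{z^{ll}}\ B^l\ y\,y^r_2\ m\ z^l_2\,z\ A^r\ \boldsymbol{y^{rr}}\,y^r_3\ \underline B\ z^l_3\,z .$$

The underlined factors come from outer occurrences of $A$ and $B$ in $M$.

**Lemma 9 (merging is exact).** *Let $\mathcal T$ be non-absorbing and let $M$ be the merge of $A,B\in\mathcal T$, where $y,z$ occur neither in $\mathcal T$ nor in $m$. Let $\Gamma$ be a sequence over $\mathcal T\cup\{M\}$, and $T$ a type without $y,z$. Then every linking of $T^l\Gamma$ restricts to a linking of $T^l\Gamma'$, where $\Gamma'$ is obtained by replacing each copy of $M$ by one of its two underlined factors.*

*Proof.* Call *key links* the links at the bold terms. There are no terms $z^{lll}$ or $y^{rrr}$. So each $z^{ll}$ is linked rightwards to a $z^l$, and each $y^{rr}$ leftwards to a $y^r$. A key link is *local* if it stays inside one copy of $M$.

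*Copies whose two key links are local.* The partner of $z^{ll}$ is $z_2^l$ or $z_3^l$, and the partner of $y^{rr}$ is $y_1^r$ or $y_2^r$. The choices $(z_2^l,y_2^r)$ and $(z_3^l,y_1^r)$ give crossing links. Two cases remain.

- With $(z_3^l,y_2^r)$, the link at $z^{ll}$ covers $B^l$, $m$, $A^r$ and $\underline B$. We say that the copy *exposes* $A$.
- With $(z_2^l,y_1^r)$, the link at $y^{rr}$ covers $\underline A$, $B^l$, $m$ and $A^r$. The copy *exposes* $B$.

If we delete what the key links cover and then erase $y$ and $z$, only the exposed factor remains. It is therefore enough to prove that all key links are local.

*All key links are local.* Otherwise, let $\lambda$ be a shortest non-local key link. Every key link under $\lambda$ is local.

Suppose first that $\lambda$ joins $z^{ll}$ in a copy $M_1$ to $z_j^l$ in a later copy $M_2$.

- In $M_1$, the term $y^{rr}$ is under $\lambda$ and $y_1^r$ is not. So $y^{rr}$ is linked to $y_2^r$, and this link covers $m$ and $A^r$.
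- Each copy strictly between $M_1$ and $M_2$ exposes $A$ or $B$.
- In $M_2$ there are three cases.
  - If $j=1$, the part of $M_2$ under $\lambda$ is $y\,y_1^rA$.
  - If $j=2$, the term $z^{ll}$ of $M_2$ has no partner under $\lambda$. This is impossible.
  - If $j=3$, both key links of $M_2$ are under $\lambda$, hence local. Since $z_3^l$ is taken, $M_2$ exposes $B$.

Take the factor under $\lambda$, delete what the key links inside it cover, and erase $y$ and $z$. We obtain a linking of $B^lB\Delta X$, where $\Delta$ is a possibly empty sequence over $\mathcal T$ and $X\in\{A,B\}$. Hence $B\Delta X\le B$, which contradicts non-absorption.

Suppose now that $\lambda$ joins a term $y^{rr}$ to an earlier copy. The argument is the mirror image of the previous one, exchanging $A$ with $B$, $z^{ll}$ with $y^{rr}$, and $z^l_j$ with $y^r_{4-j}$. It gives a linking of $X\Delta AA^r$. Hence $X\Delta A\le A$, again a contradiction. ∎

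**Lemma 10.** *Under the same hypotheses, $\mathcal T\cup\{M\}$ is non-absorbing.*

*Proof.* Let $\Gamma$ be a non-empty sequence over $\mathcal T\cup\{M\}$. If $X\Gamma\le X$ with $X\in\mathcal T$, then Lemma 9 gives $X\Gamma'\le X$ over $\mathcal T$, which is excluded.

Suppose $M\Gamma\le M$. By Lemma 8, $M\Gamma\le A$ and $M\Gamma\le B$. Apply Lemma 9 to both. The first copy of $M$ cannot be replaced by the right-hand side, since $\mathcal T$ is non-absorbing. So $B\Gamma_1\le A$ and $A\Gamma_2\le B$ for some non-empty $\Gamma_1,\Gamma_2$ over $\mathcal T$. Then $A\Gamma_2\Gamma_1\le A$, a contradiction.

Absorption on the other side is symmetric. ∎

### 3.5 Details of proof for $G$

**Lemma 11.** *For $C\succeq C_0$, we have $K_C\subseteq\mathcal L_C(G)$.*

*Proof.* If a nonterminal $P$ generates $w$, then some bracketed sequence assigned to $w$ by $G_0$ derives $H_P$ in $NL$. This follows by induction on the derivation tree, using only application. By Lemma 8 and cut, the same holds for $G$ in $C_0$. Take $P=S_C$ and use $T_C\vdash_CS$. ∎

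**Lemma 12.** *For $C\succeq C_0$, we have $\mathcal L_C(G)\subseteq K_C$.*

*Proof.* Let $\Gamma$ be assigned to $w$ by $G$, with $\Gamma\vdash_CS$. If $C=PG$, choose any linking of $S^l\Gamma$. Otherwise, fix a normal derivation in $C$ and take its axiom links.

Start from the set of types of $G_0$ and add the merges one by one. By Lemmas 7 and 10, all the sets obtained are non-absorbing. We may thus undo the merges in reverse order by Lemma 9.

The linking restricts to a linking of $S^l\Gamma_0$, where $\Gamma_0$ is assigned to $w$ by $G_0$ and consists of outer occurrences in $\Gamma$. By Lemma 6, $\Gamma_0$ has exactly one root type, coming from some $S_D$, and $w\in K_D$. Since the family is compatible, it suffices to show that $D\preceq C$. This is clear for $C=PG$.

For the other calculi, let $(Z/Y_i)\bullet q_i$ be a test in that occurrence of the root type. The primitives $q_i,r_i,s_i$ occur in $\Gamma_0$ only in this $Y_i$ and in the adjacent $q_i$. So the axiom links of the original derivation join the positions of these two subtypes only to one another.

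The occurrence of $Z/Y_i$ is outer. It is therefore introduced by a rule $/L$, with a premise $\Pi\vdash Y_i$. The single $q_i$ inside $Y_i$ is linked to the adjacent $q_i$, which must then lie in $\Pi$. It is a whole formula of $\Pi$, since any larger subtype containing it also contains $Y_i$.

These two formulas form a connected component of the graph of $\Pi\vdash Y_i$. By Lemma 1(2), $\Pi=q_i$. Thus $q_i\vdash_CY_i$ for each test of $T_D$, and $D\preceq C$ by Lemma 4. ∎

**Proof of Proposition 1.** Compatibility is necessary by Section 2.1. Conversely, take $C_0=NL$. Lemmas 11 and 12 give the required languages.

Since $\uparrow_xA\sim A\sim\ \downarrow_xA$ and $T_D\sim S$, every $H_P$ is equivalent to $S$. Every type of $G_0$ is therefore equivalent to $S$, $S/S$ or $(S/S)/S$. By Lemma 8, so is every type of $G$. No letter has two distinct equivalent types in $G$, so $G$ is 3-valued. ∎

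**Proof of Proposition 2.** Now $u=e$. By Lemma 2(2), root types are equivalent to $S$, and all other types of $G_0$ to $e$. So $G$ is 2-valued, and (1) follows from Lemmas 11 and 12.

For (2), take a new letter $c$. Let $P_D$ be the start symbol of a ranked grammar for $K_D$, and add a new start symbol $S_D$ of higher rank, with the single rule $S_D\to cP_D$. Apply the construction to these ranked grammars for the languages $cK_D$.

In $G_0$, the letter $c$ has only root types, and the other letters have none. Hence $G$ is rigid. Let $X$ be the type of $c$, let $G'$ be the restriction of $G$ to $\Sigma$, and put $T=X\backslash S$.

If $w\in\mathcal L_C(G',T)$, then $cw\in\mathcal L_C(G)=cK_C$. Conversely, let $w\in K_C$. The proof of Lemma 11 gives a bracketing $\Gamma$ of its types with $\Gamma\vdash_CH_{P_C}$. Since $X\vdash_CT_C/H_{P_C}$, we get $(X,\Gamma)\vdash_CS$, that is, $\Gamma\vdash_CT$. ∎

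## 4 Conclusion and Remarks

**One language for the whole hierarchy.** Take a constant family in Proposition 1. Every context-free language then has a 3-valued grammar that generates it in both $NL$ and $PG$, hence in any system lying between them. Every limit point made of context-free languages is therefore realized by one sequence of 3-valued lexicons in all these systems at once.

**Limit points need not transfer.** Let $\mathcal U$ be any subset of the five calculi, and take one letter $a_C$ for each calculus. For $n\in\mathbb N\cup\{\infty\}$, put

$$K_C^n=E_C^n\cup\bigcup_{D\prec C}a_D^+,\qquad
E_C^n=\begin{cases}\{a_C^k\mid k\in\mathbb N,\ 1\le k\le n\}&\text{if }C\in\mathcal U,\\ a_C^+&\text{otherwise.}\end{cases}$$

Each family $(K_C^n)_C$ is compatible, so it is generated by a 3-valued grammar. The class of these grammars has a limit point in each calculus of $\mathcal U$, and generates a single language in each other calculus. For classes of lexicons, all 32 patterns of learnability from strings thus occur.

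**Agreement is undecidable.** Let $C$ and $D$ be distinct calculi, named so that $D\not\preceq C$. Given a context-free language $K$, prescribe $\Sigma^+$ for the calculi $\succeq D$ and $K$ for the others. The resulting 3-valued grammar satisfies $\mathcal L_C(G)=\mathcal L_D(G)$ iff $K=\Sigma^+$, which is undecidable for $|\Sigma|\ge2$. In particular, one cannot decide whether the pregroup translation describes the Lambek language of a 3-valued lexicon exactly.

**Restriction on types.** The product is necessary in Proposition 1: without it, no bound on the number of types suffices even for $NL$ alone (Béchet and Foret, 2005). Our construction does not bound the order of the types, which grows with the number of nested merges. We leave open whether a fixed order suffices, and in particular whether rigid pregroup grammars of order 1 generate all context-free languages.

## Appendix A. Proof of Lemma 1

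All three parts are proved by induction on the derivation, and are clear for axioms.

(1) A pairing is a linking of $XY$ iff it is a linking of the rotated word $Y^{ll}X$. The rules $\bullet L$ and $\backslash R$ do not change the word $A^l\Gamma$, and $/R$ rotates it. The rules $/L$, $\backslash L$ and $\bullet R$ insert the word of one premise (rotated, for $\backslash L$) as a factor into the word of the other.

(2) A rule with one premise identifies two vertices of a connected graph. A rule with two premises joins two connected graphs at a vertex.

(3) If the subtree $\Delta$ is a single formula, or is all of $\Gamma$, then the links leaving it all have an end in one formula. Otherwise $\Delta$ corresponds to a subtree of the antecedent of one premise, with the same outgoing links. Indeed, when $\Delta$ contains the pair created by $/L$ or $\backslash L$, all links of the minor premise are internal to $\Delta$. ∎

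## Appendix B. Proof of Proposition 3

Suppose that $G$ is such a grammar. Since $a\in K$, the letter $a$ has a type $X$ with $X\vdash_{NL}S$, so $\#X=1$. Since $aa\in K$, counting shows that $a$ has a second type $W$, with $\#W=0$, and that $(W,X)$ or $(X,W)$ derives $S$ in $NL$. By left-right symmetry we may assume $(W,X)\vdash_{NL}S$.

For each even $n$ we have $a^{n+1}\in K$. By counting again, some tree $\Gamma_n$ with $n$ leaves $W$ and one leaf $X$ derives $S$ in $NL$.

**The tree $\Gamma_n$ is the comb $(W,(W,\dots(W,X)\dots))$.** The field $\mathbb Q(\alpha,\beta)$, with the operation $f\cdot g=\alpha f+\beta g$, is a quasigroup. Ordered by equality, it is a model of $NL$. Give every primitive type the value 1. Then $X$ has the value 1, and $W$ has the value $(1-\beta)/\alpha$.

Attach the monomial $\alpha^i\beta^j$ to a leaf reached from the root by $i$ left steps and $j$ right steps. Let $\mu$ be the monomial of the leaf $X$, and $\sigma$ the sum of the other monomials. Since $\Gamma_n$ has the value 1,

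$$(1-\beta)\,\sigma=\alpha\,(1-\mu).$$

Setting $\beta=1$ shows that $\mu=\beta^j$ for some $j$. Hence $\sigma=\alpha(1+\beta+\dots+\beta^{j-1})$. Setting $\alpha=\beta=1$ now gives $j=n$. So $X$ is reached by $n$ right steps, and $\Gamma_n$ is the comb.

**A power of $W$ reduces to $W$.** Let $b$ bound the lengths of $[W]$ and $[X]$, and take the linking of $S^lW^nX$ given by a normal derivation. What follows any copy of $W$ is a subtree of the comb. By Lemma 1(3), at most $b$ links pass over the right boundary of that copy. Links are therefore nested to depth at most $2b$, independently of $n$.

Ordered by nesting, the links form a forest of bounded height whose size grows with $n$. For large $n$, more than $2b+1$ links are siblings in this forest, where the roots also count as siblings. More than $b$ of them have their left end in $W^n$. Two of these left ends occupy the same position in different copies of $W$.

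The factor from the first of these ends (included) to the second (excluded) is a union of links. It has the form $(W_2W_1)^k$, where $[W]=W_1W_2$ and $k\ge1$. Thus

$$W^{k+1}=W_1(W_2W_1)^kW_2\le W.$$

It follows that $W^{2k+1}X\le WX\le S$, so $a^{2k+2}\in\mathcal L_{PG}(G)$. This word has even length at least 4 and is not in $K$, a contradiction. ∎
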